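# Truncated Wirtinger Flow Is Nearly as Easy to Analyze as Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Candès showed that Truncated Wirtinger Flow solves $\mathcal O(n)$ random quadratic equations in $n$ real unknowns at a geometric rate, and that it is stable under noise. This paper gives a short proof of both guarantees. The key is a scalar identity showing that, near the solution, truncation forces the weight of every equation to be close to 0 or 1. Each iteration is therefore, up to a small error, a least-squares gradient step on a subset of the equations. The only concentration results needed are the singular value bound for random matrices and the Vapnik–Chervonenkis inequality. The argument treats noiseless and noisy data together, holds for all signals simultaneously, and covers backtracking line search as well as every fixed step size below $1/2$.

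## 1 Introduction

Suppose that an unknown vector $x\in\mathbb R^n$ is observed through

$$y_i=(a_i^\top x)^2+\eta_i,\qquad i=1,\dots,m, \tag{1}$$

where the known vectors $a_i\sim\mathcal N(0,I_n)$ are independent and $\eta$ is an arbitrary noise vector. The data cannot distinguish $x$ from $-x$, so the error of an estimate $z$ is measured by $\operatorname{dist}(z,x)=\min\{\|z-x\|,\|z+x\|\}$.

### 1.1 Nonconvex optimization

Wirtinger Flow [3] estimates $x$ by gradient descent from a spectral initial point. Truncated Wirtinger Flow (TWF), due to Chen and Candès [1, 2], works with the Poisson log-likelihood

$$\ell_i(z)=y_i\log\big((a_i^\top z)^2\big)-(a_i^\top z)^2$$

and discards atypical equations in both stages. It attains the optimal order of sample complexity with a constant step size.

The original analysis expands the gradient into a linear term and a nonlinear remainder. It splits the quadratic truncation condition into two intervals, which leaves three empirical sums to control. Each sum has its own smoothing and covering argument. This takes seven lemmas and imports estimates from [4], and noise requires a further decomposition of the gradient. The analyses of the incremental and median-based variants [5, 6] follow a similar route. A shorter analysis is available for Reshaped Wirtinger Flow [7], but it concerns a different loss and a different algorithm.

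### 1.2 This paper: truncation selects a linear system

The nonlinear remainder needs no probabilistic analysis of its own. For noiseless data,

$$-\tfrac14\nabla\ell_i(z)=d_i\,a_ia_i^\top(z-x),\qquad d_i=\frac12\Big(1+\frac{a_i^\top x}{a_i^\top z}\Big).$$

When $z$ is near $x$, an equation survives truncation only if $(a_i^\top x/a_i^\top z)^2$ is near 1. There are then two possibilities:

1. The ratio is near $+1$. Then $d_i\approx1$, and the equation acts as it would in least squares.
2. The ratio is near $-1$. Then $d_i\approx0$, and the equation acts as if it had been discarded.

Thus there is no need to count wrong signs or to estimate cubic remainder terms. It suffices to show that enough equations are of the first kind. This observation, Lemma 2 below, replaces Lemmas 3, 5, 6 and 7 of the supplement to [1].

### 1.3 Main results

Section 2 specifies the algorithm and its thresholds. As in [1], the thresholds are fixed numbers. Fix also any $\mu_0<1/2$. Constants may depend on these algorithmic parameters, but not on $m,n,x$ or $\eta$. For a fixed step size $\mu$, only the rate $\rho$ depends on $\mu$, and it can be taken proportional to $\mu$.

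**Theorem 1 (Exact recovery).** *Run TWF with a fixed step size $0<\mu\le\mu_0$ or with backtracking line search. There are constants $0<\rho,\nu<1$ and $c_0,c_1,c_2>0$ such that, if $m\ge c_0n$, the following holds with probability at least $1-c_1\exp(-c_2m)$. For every $x\in\mathbb R^n$, the iterates computed from noiseless data satisfy*

$$\operatorname{dist}(z^{(t)},x)\le\nu(1-\rho)^t\|x\|\qquad\text{for all }t\ge0.$$

**Theorem 2 (Stability).** *There are constants $c_3,c_4>0$ such that, on the same event, for every $x\ne0$ and every $\eta$ with $\|\eta\|_\infty\le c_3\|x\|^2$,*

$$\operatorname{dist}(z^{(t)},x)\le\max\Big\{\nu(1-\rho)^t\|x\|,\ c_4\frac{\|\eta\|}{\sqrt m\,\|x\|}\Big\}\qquad\text{for all }t\ge0. \tag{2}$$

These contain Theorems 1 and 2 of [1], where $\mu_0\approx0.3$ for the default thresholds. The supplement to [1] sketches the line search for noiseless data and omits the lower bound on the accepted step. Section 4 gives a complete argument.

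Several ingredients come from earlier work. The regularity condition originates in [3]. From [1] we retain the overall plan, the lower bounds on the mean residual and on a truncated second moment, the two noise regimes, the removal of a few very noisy equations, and the sandwich argument for the initialization. The factor $1+a_i^\top x/a_i^\top z$ appears in [5], where the resulting sums are handled by concentration. Comparison with least squares motivates [7]. VC bounds for half-spaces were used in phase retrieval in [8–10]. To our knowledge, the pointwise reduction in Lemma 2 is new.

## 2 Algorithm: Truncated Wirtinger Flow

This section recalls the procedure of [1].

### 2.1 Truncated gradient stage

At the current iterate $z$, put $R_i=(a_i^\top z)^2-y_i$ and $K=\frac1m\sum_i|R_i|$. The retained equations are

$$\mathcal T=\Big\{i:\ \alpha_{\rm lb}\le\frac{|a_i^\top z|}{\|z\|}\le\alpha_{\rm ub},\quad |R_i|\le\alpha_hK\frac{|a_i^\top z|}{\|z\|}\Big\}, \tag{3}$$

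and the next iterate is

$$z^+=z+\mu_tp,\qquad p=\frac1m\sum_{i\in\mathcal T}\nabla\ell_i(z)=-\frac2m\sum_{i\in\mathcal T}\frac{R_i}{a_i^\top z}\,a_i.$$

Rule (3) is the one analyzed in [1]. The pseudocode there also multiplies $|a_i^\top z|$ in (3) by $\sqrt n/\|a_i\|$. Appendix A proves both theorems for that version, in every dimension, under the parameter conditions stated with it.

### 2.2 Truncated spectral initialization

Let $\lambda^2=\frac1m\sum_iy_i$, and let $\tilde z$ be a leading unit eigenvector of

$$Y=\frac1m\sum_{i=1}^my_i\,a_ia_i^\top\mathbf 1\{|y_i|\le\alpha_y^2\lambda^2\}.$$

The initial point is $z^{(0)}=\big(mn/\sum_i\|a_i\|^2\big)^{1/2}\lambda\tilde z$. If $y=0$, the algorithm returns 0, so we assume $x\neq0$ from now on.

### 2.3 Choice of algorithmic parameters

All thresholds are positive, and $\alpha_y\ge3$. With $\xi\sim\mathcal N(0,1)$ and $J=[\alpha_{\rm lb},\alpha_{\rm ub}]$, define

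$$\psi(b)=1-\max\Big\{\mathbb P(|\xi|\notin J),\ \mathbb E\big[\xi^2\mathbf 1\{|\xi|\notin J\}\big]\Big\}-\mathbb E\big[\xi^2\mathbf 1\{|\xi|>b\}\big],$$

and set $\gamma=\frac58\alpha_h$ and $\kappa=\psi(\gamma)$.

**1. Fixed step size.** We assume only that $\kappa>0$. This includes the whole range in Table 1(a) of the supplement to [1], since $\kappa\ge1-\zeta_1-\zeta_2>0$ in the notation used there. In particular it includes the range given in the main text of [1],

$$\alpha_{\rm lb}\le0.5,\qquad\alpha_{\rm ub}\ge5,\qquad\alpha_h\ge5. \tag{4}$$

**2. Backtracking line search.** As in Table 1(b) of that supplement, we assume

$$\alpha_{\rm lb}\le0.1,\qquad\alpha_{\rm ub}\ge5,\qquad\alpha_h\ge6,\qquad\alpha_p\ge5. \tag{5}$$

The maximum in the definition of $\psi$ is then below $0.0797$, and one has $\kappa>0.91$ and $\psi(\alpha_p)>0.92$. Given $\beta\in(0,1)$, the step $\mu_t$ is the first $\tau\in\{1,\beta,\beta^2,\dots\}$ for which

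$$\frac1m\sum_{i\in\mathcal L}\big[\ell_i(z+\tau p)-\ell_i(z)\big]\ge\frac\tau2\|p\|^2, \tag{6}$$

where

$$\mathcal L=\{i:\ |a_i^\top z|\ge\alpha_{\rm lb}\|z\|,\ \ |a_i^\top p|\le\alpha_p\|p\|\}.$$

As in the proof in Appendix D of the supplement, this index set stays fixed during the search. If no trial step is accepted, we set $\mu_t=0$. We will see that this can happen only when the error is already at the noise level.

## 3 Exact recovery and stability

*With high probability* means with probability at least $1-c_1\exp(-c_2m)$ whenever $m\ge c_0n$, for suitable constants. Throughout, $\delta\in(0,1)$ is a sufficiently small constant. The constants in $\mathcal O(\cdot)$ depend only on the thresholds, and in particular not on $\delta$. For vectors and matrices, $\mathcal O(\cdot)$ refers to the Euclidean and operator norms. Put $\sigma=\|\eta\|/\sqrt m\le\|\eta\|_\infty$.

The theorems follow from two propositions.

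**Proposition 1 (Local error contraction).** *There are constants $\delta,\rho\in(0,1)$ and $C>0$ such that, with high probability,*

$$\operatorname{dist}(z^+,x)\le\max\big\{(1-\rho)\operatorname{dist}(z,x),\ C\sigma/\|z\|\big\}$$

*for all $x,\eta$ and $z\ne0$ satisfying $\operatorname{dist}(z,x)\le\delta\|z\|$ and $\|\eta\|_\infty\le\delta\|z\|^2$.*

**Proposition 2 (Initialization).** *For every $\nu>0$ there is $c>0$ such that, with high probability, $\operatorname{dist}(z^{(0)},x)\le\nu\|x\|$ for all $x,\eta$ satisfying $\|\eta\|_\infty\le c\|x\|^2$.*

*Proof of Theorems 1 and 2.* The algorithm commutes with the scaling $(x,z,\eta)\mapsto(kx,kz,k^2\eta)$, so take $\|x\|=1$. Set $\nu=\delta/2$, $c_4=2C$ and $c_3=\min\{c,\delta/4,\nu/c_4\}$.

Proposition 2 gives (2) at $t=0$. If (2) holds at time $t$, then $\operatorname{dist}(z^{(t)},x)\le\nu$, and hence $\|z^{(t)}\|\ge1/2$. Proposition 1 therefore applies and gives (2) at time $t+1$. Theorem 1 is the case $\eta=0$. ∎

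### 3.1 Preliminary facts

Write $\widehat{\mathbb E}$ for the average over $i=1,\dots,m$, with the index suppressed, and put $\Sigma=\widehat{\mathbb E}[aa^\top]$. We use two textbook results.

- **Singular values** [11, Theorem 5.39]. For each fixed $\delta>0$, the empirical second-moment matrix of $m$ independent isotropic vectors in $\mathbb R^n$ with bounded sub-Gaussian norm is within $\delta$ of $I$ with high probability.
- **The VC inequality** [12, Theorem 12.5 and Chapter 13]. Suppose a class of sets picks out at most $N$ subsets of any $m$ points. With probability at least $1-8N\exp(-m\varepsilon^2/32)$, the frequency of every set in an i.i.d. sample of size $m$ is within $\varepsilon$ of its probability. For half-spaces in $\mathbb R^n$ and $m>2(n+1)$, one has $N\le(3m/(n+1))^{n+1}$.

Call $F:\mathbb R^n\to[0,\infty)$ *tame* if $\mathbb E[F(a)^3]\le B:=(2\alpha_y)^6$ and every set $\{F>t\}$ is a Boolean combination of at most eight half-spaces.

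**Lemma 1.** *Fix $\delta>0$. With high probability, $\|\Sigma-I\|\le\delta$ and*

$$\widehat{\mathbb E}[FG]\ge\mathbb E[FG]-\delta\qquad\text{for all tame }F,G.$$

*Proof.* The first claim is the singular value bound. The sets $\{F>s,\,G>t\}$ are Boolean combinations of sixteen half-spaces, so for this class $\log N\lesssim n\log(3m/n)$. For any fixed $\varepsilon$, their frequencies are therefore all within $\varepsilon$ of their probabilities, with high probability. Integrating over $(s,t)\in[0,M]^2$ gives

$$\widehat{\mathbb E}[FG]\ge\mathbb E\big[\min(F,M)\min(G,M)\big]-M^2\varepsilon\ge\mathbb E[FG]-\frac{2B}M-M^2\varepsilon.$$

The last step uses $FG\,\mathbf 1\{\max(F,G)>M\}\le(F^3+G^3)/M$. Take $M=4B/\delta$ and $\varepsilon=\delta/(2M^2)$. ∎

From now on we work on the event of Lemma 1, and the argument is deterministic. We first record two consequences. For all unit vectors $e,e'$ and all $b>0$,

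$$\widehat{\mathbb E}\,|(a^\top e)(a^\top e')|\ge2/\pi-\delta, \tag{7}$$

$$\widehat{\mathbb E}\big[(a^\top e')^2\,\mathbf 1\{|a^\top e|\in J,\ |a^\top e'|\le b\}\big]\ge\psi(b)-\delta. \tag{8}$$

Both integrands are products of two tame functions, so only their expectations need checking. Let $\theta=e^\top e'$.

For (7), the product $(a^\top e)(a^\top e')$ is distributed as $\frac{1+\theta}2\xi_1^2-\frac{1-\theta}2\xi_2^2$ with independent standard normals $\xi_1,\xi_2$. Its mean absolute value is convex and even in $\theta$, so it is at least its value $2/\pi$ at $\theta=0$.

For (8), subtract the contributions of the two excluded events from $\mathbb E(a^\top e')^2=1$, using

$$\mathbb E\big[f(a^\top e)(a^\top e')^2\big]=\theta^2\,\mathbb E[f(\xi)\xi^2]+(1-\theta^2)\,\mathbb E[f(\xi)]. \tag{9}$$

### 3.2 Reduction to least squares

Assume the hypotheses of Proposition 1. Rescale so that $\|z\|=1$, and choose the sign of $x$ so that $h=z-x$ has norm $\operatorname{dist}(z,x)$. Thus $\|h\|\le\delta$ and $\|\eta\|_\infty\le\delta$. Put $u_i=a_i^\top z$ and $v_i=a_i^\top h$. Then

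$$R=2uv-v^2-\eta,$$

and the update reads

$$z^+-x=h-sg,\qquad s=4\mu_t,\qquad g=-\frac p4=\widehat{\mathbb E}\Big[\frac R{2u}\,a\,\mathbf 1_{\mathcal T}\Big].$$

**Lemma 2.** *Let $\mathcal S=\{i\in\mathcal T:v_i/u_i\le1\}$ and $H=\widehat{\mathbb E}[aa^\top\mathbf 1_{\mathcal S}]$. Then*

$$g=Hh+\mathcal O(\delta\|h\|+\sigma).$$

*Proof.* Since $\Sigma\preceq2I$, Cauchy–Schwarz gives $K\le4\|h\|+2\|h\|^2+\delta=\mathcal O(\delta)$. On $\mathcal T$ we therefore have $|R|\le\alpha_h\alpha_{\rm ub}K=\mathcal O(\delta)$ and $|u|\ge\alpha_{\rm lb}$. Hence the weight $d=1-v/(2u)$ satisfies

$$\boxed{\,d(1-d)=\frac{R+\eta}{4u^2}=\mathcal O(\delta)\quad\text{on }\mathcal T.\,} \tag{10}$$

Every real number $d$ obeys $|d-\mathbf 1\{d\ge\frac12\}|\le2|d(1-d)|$. It follows that $d\,\mathbf 1_{\mathcal T}=\mathbf 1_{\mathcal S}+\mathcal O(\delta)$ at every index. Now

$$g=\widehat{\mathbb E}\big[d\,\mathbf 1_{\mathcal T}\,aa^\top\big]h-\widehat{\mathbb E}\Big[\frac\eta{2u}\,a\,\mathbf 1_{\mathcal T}\Big].$$

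The difference between the matrix in the first term and $H$ lies between $\pm\mathcal O(\delta)\Sigma$. By Cauchy–Schwarz, the inner product of the second term with any unit vector is at most $\sigma\|\Sigma\|^{1/2}/(2\alpha_{\rm lb})$. ∎

### 3.3 Proof of the regularity condition

Note that $0\preceq H\preceq\Sigma\preceq(1+\delta)I$. If $\sigma\ge\delta\|h\|$, then $h$ and $g$ are both $\mathcal O(\sigma/\delta)$. Since $0\le s\le4$ under either step size rule, we get $\|h-sg\|\le C\sigma$, as Proposition 1 requires. We may therefore assume, here and in Section 4, that

$$\sigma<\delta\|h\|. \tag{11}$$

Lemma 2 then gives $g=Hh+\mathcal O(\delta\|h\|)$. In particular, $\|g\|\le(1+\mathcal O(\delta))\|h\|$.

**Lemma 3.** *Under (11),*

$$\|g\|^2\le g^\top h+\mathcal O(\delta)\|h\|^2\qquad\text{and}\qquad g^\top h\ge(\kappa-\mathcal O(\delta))\|h\|^2.$$

*Proof.* It suffices to prove both inequalities with $Hh$ in place of $g$. The first follows from $H^2\preceq(1+\delta)H$.

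For the second, let $q=v^2+|\eta|$. Then $|R-2uv|\le q$ and $\widehat{\mathbb E}q\le3\delta\|h\|$. By (7),

$$K\ge(4/\pi-5\delta)\|h\|\ge1.26\|h\|.$$

Consider the index sets

$$\mathcal G=\{|u|\in J,\ |v|\le\gamma\|h\|\},\qquad\mathcal B=\{q>0.01\,\alpha_h\alpha_{\rm lb}\|h\|\}.$$

On $\mathcal G\setminus\mathcal B$ we have

$$|R|\le2|uv|+q\le1.26\,\alpha_h\|h\|\,|u|\le\alpha_hK|u|\qquad\text{and}\qquad|v|\le\gamma\delta\le|u|.$$

Thus $\mathcal G\setminus\mathcal B\subseteq\mathcal S$. By Markov's inequality, $\mathcal B$ contains a fraction $\mathcal O(\delta)$ of the indices. So (8) yields

$$h^\top Hh\ge\widehat{\mathbb E}[v^2\mathbf 1_{\mathcal G}]-\gamma^2\|h\|^2\,\widehat{\mathbb E}[\mathbf 1_{\mathcal B}]\ge(\kappa-\mathcal O(\delta))\|h\|^2.\qquad∎$$

For a fixed step size we have $s=4\mu\le4\mu_0<2$, and Lemma 3 gives

$$\begin{aligned}\|h-sg\|^2&\le\|h\|^2-s(2-s)\,g^\top h+\mathcal O(s\delta)\|h\|^2\\&\le\Big(1-s\big[(2-4\mu_0)\kappa-\mathcal O(\delta)\big]\Big)\|h\|^2.\end{aligned}$$

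The bracket is a positive constant once $\delta$ is small, and this choice of $\delta$ does not depend on $\mu$. This proves Proposition 1 for fixed step sizes.

## 4 Local error contraction with backtracking line search

We keep the notation above and assumption (11). From (5) we need only $\kappa>1/2$ and $\psi(\alpha_p)\ge0.92$.

**The test is nearly quadratic.** Put $w_i=a_i^\top g$ and $Q=\widehat{\mathbb E}[aa^\top\mathbf 1_{\mathcal L}]$, and write a trial step as $s=4\tau\in(0,4]$. On $\mathcal L$ we have $|u|\ge\alpha_{\rm lb}$ and $|w|\le\alpha_p\|g\|=\mathcal O(\|h\|)$, so $sw/u=\mathcal O(\delta)$. Expanding the logarithm and substituting $y=u^2-R$ gives

$$\begin{aligned}\ell(z-sg)-\ell(z)&=2y\log(1-sw/u)+2suw-s^2w^2\\&=2sw\frac Ru-s^2w^2\Big[1+\Big(1-\frac R{u^2}\Big)(1+\mathcal O(\delta))\Big]\\&=4swv-2s^2w^2+\mathcal O\big(s\|h\|q+s\|h\|^2(\delta+|R|)\big).\end{aligned}$$

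Since $\widehat{\mathbb E}q\le3\delta\|h\|$ and $K=\mathcal O(\delta)$, the remainder has average $\mathcal O(s\delta\|h\|^2)$. The right-hand side of (6) equals $2s\|g\|^2$. After division by $2s$, the test therefore takes the form $D(s)\ge0$, where

$$D(s)=2g^\top Qh-s\,g^\top Qg-\|g\|^2+\mathcal O(\delta)\|h\|^2 \tag{12}$$

uniformly in $s$.

**Short steps are accepted.** Lemma 3 shows that $g\ne0$. Applying (8) with $e=z$, $e'=g/\|g\|$ and $b=\alpha_p$ gives

$$g^\top(\Sigma-Q)g\le(0.08+2\delta)\|g\|^2.$$

As $0\preceq\Sigma-Q\preceq(1+\delta)I$, Cauchy–Schwarz gives

$$2g^\top(\Sigma-Q)h\le0.6\|g\|\|h\|\le0.3(\|g\|^2+\|h\|^2).$$

Insert this in (12), and use $\|\Sigma-I\|\le\delta$, the bound $g^\top Qg\le(1+\mathcal O(\delta))\|h\|^2$, and Lemma 3:

$$\begin{aligned}D(s)&\ge2g^\top h-1.3\|g\|^2-(0.3+s+\mathcal O(\delta))\|h\|^2\\&\ge(0.7\kappa-0.3-s-\mathcal O(\delta))\|h\|^2.\end{aligned}$$

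This is positive for $s\le0.04$. Hence the search terminates with $s\ge0.04\beta$.

**Accepted steps contract.** Suppose $D(s)\ge0$. Multiply (12) by $s$ and use $(h-sg)^\top Q(h-sg)\ge0$ to obtain

$$s\|g\|^2\le h^\top Qh+\mathcal O(\delta)\|h\|^2\le(1+\mathcal O(\delta))\|h\|^2.$$

Consequently,

$$\|h-sg\|^2=\|h\|^2-s\big(2g^\top h-s\|g\|^2\big)\le\Big(1-s\big[2\kappa-1-\mathcal O(\delta)\big]\Big)\|h\|^2.$$

Since $\kappa>1/2$ and $s\ge0.04\beta$, this completes the proof of Proposition 1. ∎

## 5 Initialization via the truncated spectral method

We prove Proposition 2 by applying Lemma 1 with a new, possibly smaller, $\delta$. Take $\|x\|=1$ and $\|\eta\|_\infty\le\delta$. For $0<b\le2\alpha_y$, define

$$\phi_b(t)=t^2\mathbf 1\{|t|\le b\},\qquad Y_b=\widehat{\mathbb E}\big[\phi_b(a^\top x)\,aa^\top\big].$$

For a unit vector $e$, apply Lemma 1 with $G=(a^\top e)^2$, first with $F=\phi_b(a^\top x)$ and then with $F=b^2-\phi_b(a^\top x)$. All three functions are tame. Together with $\|\Sigma-I\|\le\delta$, this bounds $e^\top Y_be$ from both sides. By (9),

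$$Y_b=\omega_0(b)I+\omega_1(b)xx^\top+\mathcal O(\delta)$$

uniformly in $x$ and $b$, where

$$\omega_0(b)=\mathbb E[\phi_b(\xi)],\qquad\omega_1(b)=\mathbb E[\phi_b(\xi)(\xi^2-1)].$$

Both functions are Lipschitz. Moreover $\omega_1$ increases on $[1,\infty)$, so $\omega_1(\alpha_y)\ge\omega_1(3)>1$.

Since $|\lambda^2-1|\le2\delta$, the numbers $b_\pm=(\alpha_y^2\lambda^2\pm\delta)^{1/2}$ equal $\alpha_y+\mathcal O(\delta)$. Comparing the coefficients of each $a_ia_i^\top$ gives

$$Y_{b_-}-\delta\Sigma\preceq Y\preceq Y_{b_+}+\delta\Sigma.$$

Hence $Y=\omega_0(\alpha_y)I+\omega_1(\alpha_y)xx^\top+\mathcal O(\delta)$. The inequality $\tilde z^\top Y\tilde z\ge x^\top Yx$ now implies $1-(\tilde z^\top x)^2=\mathcal O(\delta)$.

Finally, $\|z^{(0)}\|^2=n\lambda^2/\operatorname{tr}\Sigma=1+\mathcal O(\delta)$. Therefore $\operatorname{dist}(z^{(0)},x)=\mathcal O(\sqrt\delta)$, which is at most $\nu$ for small $\delta$. Taking $c=\delta$ proves Proposition 2, and with it Theorems 1 and 2. ∎

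## 6 Discussion

Truncation was introduced in [1] to limit the influence of atypical equations. Identity (10) shows that it also makes the iteration nearly a least-squares step.

This explains the step size limit. The condition $\mu<1/2$ is the familiar condition $s<2$ for gradient descent on $\frac12\|h\|^2$. No larger limit gives local contraction for all admissible thresholds. Indeed, for noiseless data Lemma 3 implies $\|h-sg\|\ge(s\kappa-1-\mathcal O(\delta))\|h\|$, and $\kappa$ can be arbitrarily close to 1.

Like the theorems of [1], the argument concerns real data. It uses the fact that a real number whose square is near 1 is near $\pm1$. The minimax lower bound of [1] is a separate result and is not revisited here.

## A The row-normalized truncation rule

Let $r=\|a\|/\sqrt n$ and $\tilde a=a/r$. With $\|z\|=1$, the pseudocode of [1] retains

$$\mathcal T=\{|u|/r\in J,\ |R|\le\alpha_hK|u|/r\}.$$

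The proofs in [1] omit the factor $r$, and a footnote in [2] asserts that it does not affect the results. We verify this for every $n$, under (4) for fixed steps and under (5) for line search. Only the proofs of Lemmas 2 and 3 use the definition of $\mathcal T$.

### A.1 Changes to the lemmas

The vector $\tilde a$ is uniform on the sphere of radius $\sqrt n$ and independent of $r$. It is isotropic with bounded sub-Gaussian norm [11], so $\widetilde\Sigma=\widehat{\mathbb E}[\tilde a\tilde a^\top]\preceq2I$ with high probability. In Lemma 1 we may allow half-spaces in the vector $(a,\tilde a,ra,r)\in\mathbb R^{3n+1}$, since this changes only the constant in the bound on $\log N$.

*Lemma 2.* On $\mathcal T$ we still have $|R|=\mathcal O(\delta)$, and now $|u|\ge\alpha_{\rm lb}r$. The identity in (10) gives $d\,\mathbf 1_{\mathcal T}=\mathbf 1_{\mathcal S}+\mathcal O(\delta/r^2)$. Thus both error estimates hold with $\widetilde\Sigma$ in place of $\Sigma$.

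*Lemma 3.* Keep $\mathcal B$ and take

$$\mathcal G=\{|u|/r\in J,\ \ r|v|\le\gamma\|h\|,\ \ r\ge1/20\}.$$

On $\mathcal G$ we have $|v|\le20\gamma\|h\|\le|u|$ for small $\delta$. On $\mathcal G\setminus\mathcal B$ we have $|R|\le1.26\,\alpha_h\|h\||u|/r$. So again $\mathcal G\setminus\mathcal B\subseteq\mathcal S$, and removing $\mathcal B$ costs $\mathcal O(\delta)\|h\|^2$. Lemma 3 therefore holds with $\kappa$ replaced by any constant lower bound on

$$\kappa_n=\inf_{\|e\|=\|e'\|=1}\mathbb E\big[X^2\,\mathbf 1\{|\tilde a^\top e|\in J,\ r|X|\le\gamma,\ r\ge1/20\}\big],\qquad X=a^\top e'.$$

It remains to show that $\kappa_n\ge0.01$ under (4) and $\kappa_n\ge0.51$ under (5).

### A.2 The Gaussian expectation

We bound the contribution of each excluded event to $\mathbb EX^2=1$, using $\mathbb Er^2=1$ and the independence of $r$ and $\tilde a$.

**(i) $r<1/20$.** The contribution is $\mathbb E[r^2\mathbf 1\{r<1/20\}]\le0.0025$.

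**(ii) $|\tilde a^\top e|>\alpha_{\rm ub}$.** By the Markov and Hölder inequalities, the contribution is at most

$$5^{-6}\,\mathbb E(\tilde a^\top e)^8\le5^{-6}\,\mathbb E\xi^8<0.007.$$

**(iii) $|\tilde a^\top e|<\alpha_{\rm lb}$.** This event is empty if $n=1$. For $n\ge2$, let $U,V$ be two coordinates of $\tilde a$. As in (9), the contribution is a convex combination of $\mathbb E[U^2\mathbf 1\{|U|<\alpha_{\rm lb}\}]$ and $\mathbb E[V^2\mathbf 1\{|U|<\alpha_{\rm lb}\}]$. The first is at most $\alpha_{\rm lb}^2$.

For the second, weight the law of $\tilde a$ by $V^2$, which has mean 1. Then $U$ has density proportional to $(1-t^2/n)^{(n-1)/2}$ on $[-\sqrt n,\sqrt n]$. The normalizing constant is $2\sqrt n\,W_n$, where $W_n=\int_0^{\pi/2}\cos^n\theta\,d\theta$. Wallis's identity gives $W_n^2\ge W_nW_{n+1}=\pi/(2n+2)$, so this constant exceeds 2. The density is thus at most $1/2$, and the contribution is at most $\alpha_{\rm lb}$.

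**(iv) $r|X|>\gamma$.** Write $nr^2=X^2+(n-1)Z$, where $Z\ge0$ has mean 1 and is independent of $X$. Then $r^2\le\max(X^2,Z)$. If $X^2\le\gamma$, the event forces $ZX^2>\gamma^2$, which has conditional probability at most $X^2/\gamma^2$. The contribution is therefore at most

$$\mathbb E[\xi^2\mathbf 1\{\xi^2>\gamma\}]+\gamma^{-2}\,\mathbb E[\xi^4\mathbf 1\{\xi^2\le\gamma\}]=\mathbb P(\chi_3^2>\gamma)+3\gamma^{-2}\,\mathbb P(\chi_5^2\le\gamma).$$

The event shrinks as $\gamma$ grows, so it suffices to evaluate this at the smallest admissible $\gamma$. At $\gamma=25/8$ it is below $0.373+0.099<0.48$. At $\gamma=15/4$ it is below $0.290+0.089<0.38$.

Adding the four contributions gives

$$\kappa_n\ge1-0.01-0.5-0.48=0.01\quad\text{under (4)},$$

$$\kappa_n\ge1-0.01-0.1-0.38=0.51\quad\text{under (5)}.\qquad∎$$

**Remark.** Under the weaker condition $\kappa>0$, the normalized rule is covered for all sufficiently large $n$. Indeed $r\to1$ in probability, so the events with and without $r$ differ with probability $o(1)$, uniformly in $e,e'$. Cauchy–Schwarz then gives $\kappa_n\ge\kappa-o(1)$. Some restriction on $n$ is necessary in this wider range: if $n=2$ and $\alpha_{\rm lb}=1.5$, the normalized rule retains no equations.
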